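# Range-Efficient Counting of Distinct Elements by Stratified Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavan and Tirthapura [*SIAM J. Comput.*, 37 (2007), pp. 359–379] showed how to $(\epsilon,\delta)$-approximate the number of distinct integers covered by a stream of subintervals of $[1,n]$. With unit-cost arithmetic on $O(\log n)$-bit integers, their algorithm takes $O(\log\frac1\delta\log\frac n\epsilon)$ amortized time per interval, $O(1)$ time per query, and $O(\frac1{\epsilon^2}\log\frac1\delta\log n)$ bits. Its main component is a Euclid-like recursion that counts the sampled points of an interval. We give a short, self-contained proof of their theorem in which this recursion is not needed. At level $i$ we sample exactly one point from each block of $2^i$ consecutive integers, so that a one-line formula counts the sampled points of an interval. The samples at different levels are not nested, and a geometric series shows that this costs only a constant factor in space.

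**Key words.** data streams, distinct elements, range efficiency, stratified sampling

## 1. Introduction

The number of distinct elements in a data stream, written $F_0$, is among the most basic statistics of the stream. Reductions from other streaming problems to $F_0$ often turn a single input item into a long interval of integers. This happens in counting triangles [BYKS02], in duplicate-insensitive aggregation over sensor networks [CLKB04], and in computing dominance norms [CM03, PT07]. Such a reduction is useful only with a *range-efficient* algorithm, one that absorbs an interval without enumerating it. In small space, the answer has to be both randomized and approximate.

**Definition 1.** Let $0<\epsilon,\delta<1$. We call a random variable $Z$ an *$(\epsilon,\delta)$-estimator* of $F$ if $\Pr[\,|Z-F|>\epsilon F\,]<\delta$.

### 1.1. Our results

The input is a stream of nonempty integer intervals $r_1,r_2,\ldots\subseteq[1,n]$, where $n\ge2$. A query after $m$ intervals asks for $F_0=|r_1\cup\cdots\cup r_m|$. As in [PT07], the stream and the time of the query are independent of the algorithm's random bits. Memory accesses take unit time, as do comparison, addition, subtraction, multiplication, and integer division of $O(\log n)$-bit integers. In asymptotic bounds, $\log\frac1\delta$ is taken to be at least $1$.

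We give a new proof of the main result of Pavan and Tirthapura [PT07, section 1.1].

**Theorem 1.** *In this model, for all $0<\epsilon,\delta<1$, there is a one-pass algorithm whose answer to a query is an $(\epsilon,\delta)$-estimator of $F_0$, and which uses*

- *$O(\log\frac1\delta\log n)$, and hence $O(\log\frac1\delta\log\frac n\epsilon)$, amortized time per interval;*
- *$O(1)$ time per query;*
- *$O(\frac1{\epsilon^2}\log\frac1\delta\log n)$ bits of workspace.*

*The time and space bounds hold for every stream length and every outcome of the random bits.*

The last sentence is a small gain, since the amortization in [PT07, Lemma 11] assumes a sufficiently long stream. The only tools we use without proof are balanced search trees and the inequalities of Markov, Chebyshev, and Hoeffding.

### 1.2. Applications

Through known reductions, Theorem 1 gives algorithms for the max-dominance norm and for distinct summation. The algorithm also works on distributed streams. Section 5 describes these consequences. It also identifies the side results of [PT07] that we do not reprove, which concern short intervals and arithmetic progressions.

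### 1.3. Related work

Bar-Yossef, Kumar, and Sivakumar [BYKS02] gave a range-efficient algorithm for $F_0$ with time per interval polynomial in $1/\epsilon$ and $\log n$. Pavan and Tirthapura [PT07] obtained logarithmic time by building on the adaptive sampling of Gibbons and Tirthapura [GT01]. Sun and Poon [SP09] later refined their bounds.

In [PT07], an integer $x$ is sampled when $(ax+b)\bmod p$ is below a threshold. Counting such $x$ in an interval is the subject of their section 3. The shortest version of that step known to us is folklore: express the count as a difference of two sums of the form $\sum_x\lfloor(ax+b)/p\rfloor$, and evaluate each by lattice-point reciprocity. This still requires a Euclid-like recursion, together with bounds on its depth and its space. Our proof has no counterpart of this step, and it needs no prime.

Other approaches also contain a substantial subroutine, or else give weaker bounds. Gudmundsson and Pagh [GP17] find the sampled points of an interval through integer convex hulls. Tirthapura and Woodruff [TW12] solve linear systems over $GF(2)$. Meel, Vinodchandran, and Chakraborty [MVC21] give a simple algorithm for much more general sets, but its update time grows with $1/\epsilon^2$ and its space depends on the stream length.

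Several ingredients below are borrowed. Raising a sampling level on overflow, and the union bound over levels, come from [GT01]. Keeping disjoint intervals in a search tree and updating the answer in advance come from [PT07]. The hash family is Dietzfelbinger's [Die96]. Drawing one point per block is classical stratified sampling [Coc77], and it has been applied to stream positions for computing quantiles [MRL99]. Our counting formula is a form of randomized rounding, which Haeupler, Manasse, and Talwar [HMT14] use at several scales to sketch weighted sets. Our contribution is the observation that stratified samples, though not nested, can be used in adaptive sampling, and that they make range sampling immediate.

**Organization of this paper.** Section 2 explains the idea. Sections 3 and 4 contain the whole proof of Theorem 1, and section 5 treats applications.

## 2. A high level overview

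Adaptive sampling uses random subsets $L_0,L_1,\ldots$ of the universe, where $L_i$ has density $2^{-i}$. If $U$ is the union of the input, the estimate is $2^\ell|U\cap L_\ell|$, and the level $\ell$ rises whenever memory fills up. To be range-efficient, we must compute $|r\cap L_i|$ quickly for an interval $r$.

We cut the universe into blocks of length $2^i$ and let $L_i$ contain one random point from each block. A block lying inside $r$ then contributes exactly $1$ to the count, wherever its point is. Only the two blocks at the ends of $r$ have to be inspected.

The price is that $L_{i+1}$ need not be a subset of $L_i$. An interval that misses the current sample may therefore be needed later. We deal with this by keeping every interval that meets $L_i$ for *some* $i\ge\ell$. The densities of these sets sum to less than $2\cdot2^{-\ell}$, so providing for all future levels at most doubles the expected number of points to be covered. This uses only linearity of expectation. The levels may thus be correlated in any way, and one hash function serves them all.

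## 3. Range sampling algorithm

After shifting the input and at most doubling $n$, we may assume that the universe is $[0,n-1]$ with $n=2^k$. Choose $a,b$ independently and uniformly from $[0,n^2-1]$, and define
$$h(j)=\left\lfloor\frac{(aj+b)\bmod n^2}{n}\right\rfloor .$$

**Fact 1** ([Die96]). *The values $h(0),\ldots,h(n-1)$ are uniform on $[0,n-1]$ and pairwise independent.*

*Proof.* Write $u(j)=(aj+b)\bmod n^2$, and fix distinct $j,j'\in[0,n-1]$. For every value of $a$, the number $u(j)$ is uniform. Hence $h(j)$ is uniform, and $u(j)$ is independent of $a$.

The number $g=\gcd(j'-j,n^2)$ is a power of two smaller than $n$, so it divides $n$. Modulo $n^2$, the difference $u(j')-u(j)\equiv a(j'-j)$ is uniform on the multiples of $g$. Given $u(j)$, the number $u(j')$ is therefore uniform on a residue class modulo $g$. This class has exactly $n/g$ members in each range $[vn,vn+n-1]$, so $h(j')$ is uniform given $u(j)$. ∎

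For each level $i=0,\ldots,k$, partition the universe into the *blocks* $[j2^i,(j+1)2^i-1]$. Take one point from each block by setting
$$L_i=\{\,j2^i+(h(j)\bmod 2^i)\;:\;0\le j<n/2^i\,\}.$$
In particular, $L_0$ is the whole universe and $L_k$ is a single point.

**Lemma 1.** *Given an interval $r$ and the number $2^i$, we can compute $|r\cap L_i|$ in $O(1)$ time.*

*Proof.* Let $0\le x\le n$, and write $x=j2^i+s$ with $0\le s<2^i$. The integers in $[0,x-1]$ form $j$ full blocks followed by $s$ further positions. So the number of points of $L_i$ below $x$ is
$$c_i(x)=j+\mathbf 1\big[\,h(j)\bmod 2^i<s\,\big].$$
For $r=[x,y]$, the answer is $c_i(y+1)-c_i(x)$. ∎

**Lemma 2.** *For a fixed set $U\subseteq[0,n-1]$, the variable $X_i=|U\cap L_i|$ satisfies $\mathrm{Var}[X_i]\le E[X_i]=|U|/2^i$.*

*Proof.* Since $2^i$ divides $n$, Fact 1 shows that the points of $L_i$ are uniform in their blocks and pairwise independent. Thus $X_i$ is a sum of pairwise independent indicators, one for each block $B$, with mean $|U\cap B|/2^i$. Their means and variances add, and the variance of an indicator is at most its mean. ∎

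## 4. Algorithm for range-efficient $F_0$

### 4.1. Algorithm description

The *height* of a nonempty interval $r$ is the largest $i$ such that $r$ meets $L_i$. It exists because $L_0$ is the whole universe. By Lemma 1, we can find it in $O(\log n)$ time by trying every level.

The basic algorithm is shown in Figure 1. It keeps a level $\ell$ and a set $S$ of intervals, with capacity $\alpha=\lceil288/\epsilon^2\rceil$.

> **Initialization.** Choose $h$. Set $S\leftarrow\emptyset$ and $\ell\leftarrow0$.
>
> **On arrival of an interval $r$:**
>
> 1. While some $r'\in S$ meets $r$, remove $r'$ from $S$ and set $r\leftarrow r\cup r'$.
> 2. If the height of $r$ is at least $\ell$, insert $r$ into $S$.
> 3. While $|S|>\alpha$, increase $\ell$ by one and discard from $S$ all intervals of height less than $\ell$.
>
> **On a query:** Return $Z=2^\ell\sum_{r\in S}|r\cap L_\ell|$.

**Fig. 1.** *The basic algorithm.*

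### 4.2. Proof of correctness

Let $U$ be the union of the intervals that have arrived, so that $F_0=|U|$, and let $X_i=|U\cap L_i|$. The following statements hold initially and whenever the condition in step 3 is tested.

*Invariant 1.* The members of $S$ are pairwise disjoint subsets of $U$, each of height at least $\ell$.

*Invariant 2.* For every $i\ge\ell$, the members of $S$ cover $U\cap L_i$.

Indeed, step 1 makes $r$ disjoint from the members of $S$ without changing the set that $r$ and $S$ cover together. Steps 2 and 3 discard exactly the intervals of height less than $\ell$. These contain no point of any $L_i$ with $i\ge\ell$, and $\ell$ never decreases.

**Lemma 3.** (a) *If the level has been raised from $i$ to $i+1$, then $X_i+\cdots+X_k>\alpha$. In particular, $\ell\le k$ at all times.*

(b) *A query returns $Z=2^\ell X_\ell$.*

*Proof.* By Invariant 1, when the level was raised, $U$ contained more than $\alpha$ disjoint intervals that each meet $L_i\cup\cdots\cup L_k$. Since $U$ only grows, the inequality in (a) follows. It cannot hold for $i=k$, because $X_k\le1$. For (b), the two invariants show that the sets $r\cap L_\ell$, for $r\in S$, are disjoint and have union $U\cap L_\ell$. ∎

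**Theorem 2.** *For any fixed stream, the answer $Z$ at its end satisfies $\Pr[\,|Z-F_0|>\epsilon F_0\,]\le1/3$.*

*Proof.* Let $\ell^*$ be the lowest level with $F_0/2^{\ell^*}\le\alpha/12$. It exists because $F_0/2^k\le1$. Call level $i$ *bad* if $|2^iX_i-F_0|>\epsilon F_0$. By Lemma 3(b), the algorithm errs only if $\ell>\ell^*$ or some level $i\le\ell^*$ is bad. We show that each of these two events has probability at most $1/6$.

By Lemma 3(a), Markov's inequality, and Lemma 2,
$$\Pr[\ell>\ell^*]\;\le\;\frac1\alpha\sum_{i=\ell^*}^{k}\frac{F_0}{2^i}\;\le\;\frac{2F_0}{\alpha2^{\ell^*}}\;\le\;\frac16 .$$

Level $0$ is never bad, since $X_0=F_0$. For the second event we may therefore assume $\ell^*\ge1$, and then minimality gives $F_0/2^{\ell^*-1}>\alpha/12$. By Chebyshev's inequality and Lemma 2,
$$\sum_{i=0}^{\ell^*}\Pr[i\text{ is bad}]\;\le\;\sum_{i=0}^{\ell^*}\frac{2^i}{\epsilon^2F_0}\;<\;\frac{2^{\ell^*+1}}{\epsilon^2F_0}\;<\;\frac{48}{\epsilon^2\alpha}\;\le\;\frac16 .\qquad∎$$

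### 4.3. Time and space complexity

**Lemma 4.** *The basic algorithm can process any $m\ge1$ intervals, keeping $Z$ up to date, in $O(m\log n)$ total time and $O(\alpha\log n)$ bits.*

*Proof.* Store $S$ in a balanced search tree ordered by left endpoint, and record the height of each interval in its node. The intervals are disjoint, so there are never more than $\min(\alpha+1,n)$ nodes. Each node therefore takes $O(\log n)$ bits, as do $a$, $b$, $\ell$, and $Z$. This gives the space bound.

Each search, insertion, or deletion takes $O(\log n)$ time. One search carries out the test in step 1: by disjointness, if any member of $S$ meets $[x,y]$, then the one with the largest left endpoint not exceeding $y$ does. Each arrival causes one height computation and at most one insertion. In total there are thus at most $m$ insertions, $m$ deletions, and $2m$ searches, and all this work costs $O(m\log n)$. By Lemma 1, each removal or insertion in steps 1 and 2 needs only $O(1)$ more time to adjust $Z$.

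When the level rises, one traversal of the tree finds the intervals to discard and recomputes $Z$, in $O(1)$ time per node. The level rises at most $k$ times and there are at most $m$ nodes, so the traversals also cost $O(m\log n)$. ∎

*Proof of Theorem 1.* Let $t$ be the least odd integer greater than $18\ln\frac1\delta$. Run $t$ independent copies of the basic algorithm and answer with the median of their estimates. The median errs only if more than half of the copies err. By Theorem 2 and Hoeffding's inequality, this has probability at most $\exp(-2t(\frac12-\frac13)^2)=e^{-t/18}<\delta$.

By Lemma 4, the copies use $O(t\alpha\log n)$ bits and $O(t\log n)$ amortized time per interval. After each arrival we also compute the median and store it. The estimates are integers in $[0,n]$, so binary search on the value finds their median in $O(t\log n)$ time. A query reads the stored value in $O(1)$ time. Since $t=O(\log\frac1\delta)$ and $\alpha=O(1/\epsilon^2)$, these are the stated bounds. ∎

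## 5. Applications and extensions

### 5.1. Dominance norms and distinct summation

Consider a stream of pairs $(j,v)$ with keys $j\in[1,M]$ and values $v\in[1,W]$. Its max-dominance norm is the sum, over the keys that occur, of the largest value seen with each key. Distinct summation is the special case in which a key always carries the same value.

Following [PT07], replace $(j,v)$ by the interval $[(j-1)W+1,(j-1)W+v]$. The size of the union of these intervals is the norm. Theorem 1 then gives an $(\epsilon,\delta)$-estimator that uses $O(\frac1{\epsilon^2}\log\frac1\delta\log(MW))$ bits and $O(\log\frac1\delta\log(MW))$ amortized time per pair.

### 5.2. Distributed streams

Suppose that several parties run the basic algorithm with the same $h$, each on its own stream, and send their final $S$ and $\ell$ to a referee. The referee starts with an empty set at the highest level received, and processes all the received intervals as in Figure 1.

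Let $U$ be the union of all the streams. Nobody has discarded an interval whose height is at least the referee's final level, so both invariants hold for $U$ at the end. Whoever raised a level from $i$ to $i+1$ held more than $\alpha$ disjoint subsets of $U$ of height at least $i$. Hence Lemma 3 and Theorem 2 hold for the referee. Taking a median gives an $(\epsilon,\delta)$-estimator of $|U|$ from $O(\frac1{\epsilon^2}\log\frac1\delta\log n)$ bits per party.

### 5.3. Short intervals and arithmetic progressions

The recursion of [PT07] has two uses beyond their main theorem, and we claim neither. First, its running time is logarithmic in the length of the interval, whereas computing a height takes time logarithmic in $n$. On long streams of short intervals this gives [PT07] a finer time bound, including for the problems of section 5.1. Second, it can count sampled points in an arbitrary arithmetic progression, which [PT07, section 5.3] applies to multidimensional ranges. Lemma 1 is specific to intervals.
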